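# Storage capacity of networks with binary synapses at small but finite coding levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with two-state synapses and sparse memories are a standard model of associative memory. Feng and Brunel argued by the replica method that a clipped Hebbian rule stores about $1/(\pi fL)$ patterns per neuron, where $f$ is the coding level and $L=\log(1/f)$, and that this is optimal to leading order as $f\to0$. We determine the optimal capacity beyond that order. We consider independent random patterns and fully connected networks with $\pm1$ synapses, not required to be symmetric, whose size tends to infinity at fixed $f$. We prove that the zero-entropy formula of Gutfreund and Stein bounds the capacity for error-free storage at every $f$, and equals it at every sufficiently small $f$. As $f\to0$, this capacity is
$$\frac{1}{\pi f\,[\,L-\log L+1-\log(\pi^2/\sqrt3)+o(1)\,]}.$$
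For small $f$ we also give a randomized polynomial-time learning rule that stores $1/(\pi f[L-\frac12\log L+O(1)])$ patterns per neuron without error. Both values exceed $1/(\pi fL)$, which the clipped rule is predicted to approach slowly from below.

## 1 Introduction

In attractor models of memory, learning adjusts the synapses so that chosen activity patterns become fixed points of the dynamics [1]. Experiments suggest that some synapses have very few states [2], and that a memory activates only a small fraction $f$ of the neurons [3]. With continuous synapses, the optimal number of patterns per neuron is asymptotic to $1/(2fL)$, where $L=\log(1/f)$ [4]. The Hebbian rule of Tsodyks and Feigel'man reaches the same value [5]. For binary synapses, Krauth and Mézard predicted that the capacity is the load at which the replica symmetric entropy vanishes [6]. Gutfreund and Stein extended this prediction to arbitrary $f$ [7]. Feng and Brunel [8], using a method of Sompolinsky [9], found that clipping the Hebbian weights gives the capacity $1/(\pi fL)$ to leading order, and concluded that clipping is asymptotically optimal. They also found a relative loss of order $\sqrt{\log L/L}$ at finite $f$. Their calculation does not say how the optimum itself behaves beyond leading order, or whether a better rule can avoid this loss.

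The closest rigorous results concern a single neuron whose constraints all have the same margin. At zero margin, Ding and Sun [10] and Huang [11] proved the two halves of the Krauth–Mézard prediction under numerical conditions, of which Shmalo has reported a computer-assisted verification [12]. The replica symmetric entropy is known to be correct at small load [13]. At large margin, the upper bound of Stojnic [14] and the algorithm of Li, Schramm and Zhou [15] agree to leading order. Recent preprints give a variational formula for the free energy with bounded potentials [16] and a general replica symmetric upper bound [17].

Sparse memories impose a few constraints with a large positive margin together with very many constraints with a large negative margin, and the corrections to the capacity come from the competition between the two kinds. In this paper we solve this problem for all sufficiently small $f$, for $\pm1$ matrices with no symmetry constraint. We obtain the exact capacity and three terms of its expansion, without numerical hypotheses. We then show that, for small $f$, an efficient rule stores more than $1/(\pi fL)$ patterns per neuron without error.

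## 2 Results

### 2.1 Storage capacity with optimal binary synapses

The network has $N$ neurons $V_i\in\{0,1\}$, updated by
$$V_i\leftarrow\Theta\big(h_i(V)-\vartheta_i\big),\qquad h_i(V)=\sum_{j\ne i}W_{ij}V_j ,$$
where $\Theta$ is the Heaviside function and the $\vartheta_i$ are thresholds. A *binary matrix* has $W_{ij}\in\{-1,1\}$ for $i\neq j$. Up to scale, these are the synaptic values used in [8]. There are $p=\lfloor\alpha N\rfloor$ patterns $\eta^\mu\in\{0,1\}^N$, whose entries are independent and equal to 1 with probability $f$.

Put
$$\mathsf s_i^\mu=(2\eta_i^\mu-1)\big(h_i(\eta^\mu)-\vartheta_i\big).$$
Neuron $i$ makes an *error* on pattern $\mu$ if $\mathsf s_i^\mu<0$. The patterns are *stored with margin* $\gamma>0$ if $\mathsf s_i^\mu\ge\gamma\sqrt N$ for all $i,\mu$. In that case each pattern is a fixed point. Moreover, a state that differs from it in fewer than $\gamma\sqrt N$ neurons returns to it once every neuron has been updated. "With high probability" refers to $N\to\infty$ with $f$ and $\alpha$ fixed.

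#### 2.1.1 Capacity at a fixed coding level

Let $Z$ be a standard Gaussian variable with density $\phi$ and upper tail $\Phi(x)=\mathbb P(Z>x)$. For $0\le q<1$ and $\theta\in\mathbb R$ define
$$S(q)=\sup_{s\ge0}\Big\{\mathbb E\log 2\cosh(sZ)-\tfrac12(1-q)s^2\Big\},$$
$$G_\theta(q)=-f\,\mathbb E\log\Phi\Big(\frac{\theta-\sqrt q Z}{\sqrt{1-q}}\Big)-(1-f)\,\mathbb E\log\Phi\Big(\frac{-\theta-\sqrt q Z}{\sqrt{1-q}}\Big).$$
The replica symmetric entropy is $\inf_q[S(q)-\alpha G_\theta(q)]$. The zero-entropy prediction of [7] can therefore be written
$$\alpha_*(f)=\sup_{\theta\in\mathbb R}\ \inf_{0\le q<1}\ \frac{S(q)}{G_\theta(q)}. \tag{1}$$

**Theorem 1.**

(a) *Let $0<f<1$ and $\alpha>\alpha_*(f)$. There is $\gamma>0$ such that, with high probability, for every binary matrix and all thresholds, every neuron makes at least $\gamma N$ errors.*

(b) *There is $f_0>0$ with the following property. If $f<f_0$ and $\alpha<\alpha_*(f)$, there is $\gamma>0$ such that, with high probability, some binary matrix stores all patterns with margin $\gamma$. All neurons can be given the same threshold.*

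Thus $\alpha_*(f)$ is the storage capacity for $f<f_0$. Part (a) is proved in Appendix II, and part (b) in Appendices IV and V.

#### 2.1.2 Sparse coding limit and its corrections

**Theorem 2.** *As $f\to0$,*
$$\frac1{\pi f\,\alpha_*(f)}=L-\log L+1-\log\frac{\pi^2}{\sqrt3}+o(1). \tag{2}$$

The proof is in Appendix III. The term $\log L$ has a simple interpretation. Patterns in which a neuron fires favor a low threshold, because they require $\alpha f\theta^2\lesssim2/\pi$. Close to this limit only a small fraction of the synapses remain free, of order $1/\theta$ at the optimum. Their entropy has to pay for the roughly $\alpha\Phi(\theta)N$ silent patterns that would otherwise cross the threshold. This forces $\Phi(\theta)\asymp f\theta$, that is, $\theta^2/2=L-\log L+O(1)$.

For comparison, Gardner's formula for continuous synapses [4] is
$$\alpha_G^{-1}=\min_\theta\big[f\,\mathbb E(\theta-Z)_+^2+(1-f)\,\mathbb E(Z-\theta)_+^2\big].$$
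Since $\mathbb E(Z-\theta)_+^2\sim2\phi(\theta)/\theta^3$, the minimum has $\phi(\theta)\asymp f\theta^3$, and $1/(2f\alpha_G)=L-\frac32\log L+O(1)$. Hence
$$\frac{\alpha_*(f)}{\alpha_G(f)}=\frac2\pi\Big(1-\frac{\log L}{2L}+O(1/L)\Big).$$
The upper bound $\frac2\pi\alpha_G$ used in [8] is thus no longer tight at second order. Table 1 collects these results. Its first row is obtained by expanding the finite coding level formula of [8].

| | $1/(\pi f\alpha)$ as $f\to0$ | Status |
|---|---|---|
| Clipped Hebbian rule | $L+(2+o(1))\sqrt{L\log L}$ | replica estimate [8], errors allowed |
| Polynomial-time rule | $L-\frac12\log L+O(1)$ | achieved in Theorem 3, no errors |
| Best binary matrix | $L-\log L-0.740\ldots+o(1)$ | Theorems 1 and 2, no errors |
| The bound $\frac2\pi\alpha_G$ | $L-\frac32\log L+O(1)$ | not attained |

*Table 1. Corrections to the sparse coding limit. Smaller entries mean larger capacity.*

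### 2.2 Storage capacity with efficient learning

Theorem 1(b) gives no efficient way of finding the matrix. Half of the logarithmic gain in (2) can be obtained in polynomial time.

**Theorem 3.** *There are absolute constants $C_0$ and $f_1>0$ with the following property. Let $f<f_1$ and*
$$\alpha\le\frac1{\pi f\,(L-\frac12\log L+C_0)} .$$
*Then a randomized algorithm, running in time polynomial in $N$, finds with high probability a binary matrix and thresholds $\vartheta_i$ that store all patterns with a margin $\gamma(f)>0$.*

Each neuron learns separately. Most of its synapses are set by a convex program that involves only the patterns in which it fires. A fraction $O(1/L)$ is then set block by block, by the rule
$$W_{ij}=\operatorname{sign}\Big(\sum_\mu\lambda_\mu(2\eta_i^\mu-1)(\eta_j^\mu-f)+\text{noise}\Big). \tag{3}$$
Here the learning rate $\lambda_\mu$ is the amount by which pattern $\mu$ currently misses its target. A last small block removes the remaining errors. Details are in Appendix VI.

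## 3 Discussion

The slow approach from below found in [8] is a feature of the clipped rule and is not forced by binary synapses. At small coding levels the optimal capacity lies above $1/(\pi fL)$ by a relative amount $(1+o(1))\log L/L$, and an efficient rule obtains half of this gain. The clipped rule keeps two advantages: it is local, and its matrix is symmetric.

Our results have several limits. We have not estimated $f_0$ or $f_1$, and we do not claim that (2) is numerically accurate at cortical coding levels. For $f\ge f_0$ we prove only the upper bound. We do not treat coding levels that vanish with $N$, and our lower bounds do not cover symmetric matrices. Finally, we do not know whether a polynomial-time rule can improve the coefficient $\frac12$ in Theorem 3.

## Appendix

Inequalities between vectors are coordinatewise, $x_\pm=\max(\pm x,0)$, and $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants that may change from line to line. Asymptotic notation in $n$ may depend on all fixed parameters, including $f$.

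### I. Reduction to Gaussian inputs

Fix a neuron $i$ and $n$ of its inputs, with $p=O(n)$. Put
$$\sigma_\mu=2\eta_i^\mu-1,\qquad b_{\mu j}=\frac{\sigma_\mu(\eta_j^\mu-f)}{\sqrt{f(1-f)}},\qquad X=\frac{b}{\sqrt n}.$$
Row $\mu$ is *active* if its label $\sigma_\mu$ is 1, and *silent* otherwise. When $n=N-1$ and $w$ is row $i$ of $W$, an error on pattern $\mu$ means
$$(Xw)_\mu<\sigma_\mu\theta,\qquad \theta=\frac{\vartheta_i-f\sum_jw_j}{\sqrt{f(1-f)n}}.$$
We call this the Bernoulli model. In the *Gaussian model* the $b_{\mu j}$ are replaced by independent standard Gaussians, independent of the labels. The comparison below uses Lindeberg's method; see [18] for related universality results.

**Lemma 1.** *Let $u_\pm\le0$ be smooth with bounded second and third derivatives, and let $\Sigma\subset[-1,1]^n$ be finite and nonempty. Put*
$$\mathcal F=\frac1n\log\sum_{w\in\Sigma}\exp\sum_\mu u_{\sigma_\mu}\big((Xw)_\mu\big).$$
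*The values of $\mathbb E\mathcal F$ in the two models differ by $o(1)$. In both models, $\mathbb P(|\mathcal F-\mathbb E\mathcal F|>\epsilon)\le e^{-\Omega(n)}$ for each $\epsilon>0$.*

*Proof.* Write $u_\mu$ for the $\mu$th term, $\langle\cdot\rangle$ for the Gibbs average, and $\langle\cdot\rangle_\mu$ for the Gibbs average with row $\mu$ removed. The hypotheses give $u'^2=O(|u|)$ and $|u(y)|=O(1+y^2)$. The third derivative of $\mathcal F$ in $b_{\mu j}$ is therefore $O(n^{-5/2})\langle1+|u_\mu|^{3/2}\rangle$.

Reweighting by $e^{-|u_\mu|}$ lowers the mean of an increasing function of $|u_\mu|$. So this derivative is at most $O(n^{-5/2})\langle1+|(Xw)_\mu|^3\rangle_\mu$. The last measure is independent of row $\mu$, and $(Xw)_\mu$ is subgaussian uniformly in $w$. By Taylor's formula, replacing one entry by a Gaussian changes $\mathbb E\mathcal F$ by $O(n^{-5/2})$. There are $O(n^2)$ entries.

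By Jensen's inequality, removing row $\mu$ raises $n\mathcal F$ by an amount in $[0,\langle|u_\mu|\rangle_\mu]$. Given the other rows, this amount is uniformly subexponential. Bernstein's inequality for the martingale that exposes the rows gives the second claim. ∎

**Lemma 2.** *Let $|\Sigma|\le e^{O(n)}$ and $\epsilon>0$, and let $\kappa_\mu\in[-\infty,\infty)$ depend only on $\sigma_\mu$. Put $\mathcal E=\min_{w\in\Sigma}\|(\kappa-Xw)_+\|^2/n$. If $\mathbb P(\mathcal E\le\epsilon)\ge e^{-o(n)}$ in the Gaussian model, then $\mathbb P(\mathcal E\le3\epsilon)\ge1-e^{-\Omega(n)}$ in the Bernoulli model.*

*Proof.* Mollify $x_+^2$ to get a fixed function $\ell$ with $x_+^2\le\ell(x)\le x_+^2+\epsilon n/p$. Apply Lemma 1 to $u_\mu(y)=-B\ell(\kappa_\mu-y)$. By concentration, $\mathbb E\mathcal F\ge-2B\epsilon-o(1)$ in the Gaussian model. So $\mathcal F\ge-2B\epsilon-1$ in the Bernoulli model, with probability $1-e^{-\Omega(n)}$. This gives $\mathcal E\le2\epsilon+(1+n^{-1}\log|\Sigma|)/B$. Take $B$ large. ∎

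### II. Upper bound for arbitrary coding level

For one type of row, the next bound is contained in [16]; see also [17]. We give a direct proof for two types. It uses Mourrat's idea of working at a contact point [19] and two of the Ghirlanda–Guerra identities [20].

**Lemma 3.** *Let $\Sigma=\{\pm1\}^n$ and $p/n\to\alpha$. Let $u_\pm\le0$ be smooth and bounded, with bounded derivatives. For every $q\in[0,1)$,*
$$\limsup\mathbb E\mathcal F\le S(q)+\alpha\,\mathbb E\log\mathbb E_\zeta\exp u_\sigma\big(\sqrt qZ+\sqrt{1-q}\,\zeta\big), \tag{4}$$
*where $\zeta$ is an independent standard Gaussian and $\sigma$ is a random label.*

*Proof.* By Lemma 1 we may use the Gaussian model. With independent standard Gaussians $Z_\mu,\zeta_\mu,g_j$, put
$$y_\mu=\sqrt t\,(Xw)_\mu+\sqrt{1-t}\,\big(\sqrt qZ_\mu+\sqrt{1-q}\,\zeta_\mu\big),$$
$$\mathcal F(t,s)=\frac1n\log\sum_w\mathbb E_\zeta\exp\Big(\sum_\mu u_{\sigma_\mu}(y_\mu)+s\,g\cdot w\Big),\qquad\varphi=\mathbb E\mathcal F(t,s).$$
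For independent samples $(w^a,\zeta^a)$ from the Gibbs measure let
$$R_{ab}=\frac{w^a\cdot w^b}n,\qquad Q_{12}=\frac1n\sum_\mu u'_{\sigma_\mu}(y^1_\mu)\,u'_{\sigma_\mu}(y_\mu^2).$$
Write $\bar R=\mathbb E\langle R_{12}\rangle$ and $\bar Q=\mathbb E\langle Q_{12}\rangle\ge0$. Gaussian integration by parts gives
$$\partial_t\varphi=-\tfrac12\mathbb E\langle(R_{12}-q)Q_{12}\rangle,\qquad\partial_s\varphi=s(1-\bar R).$$
Also $\varphi$ is even in $s$, and $|\partial_s\varphi|\le1$.

Fix $\epsilon\in(0,1)$, and let $(t,s)\in[0,1]\times\mathbb R$ maximize
$$\varphi(t,s)-\tfrac12(1-q)s^2+\epsilon s-\epsilon t .$$
Evenness gives $s\ge0$, and stationarity gives $s(\bar R-q)=\epsilon$. Hence $\bar R>q$ and $s\ge\epsilon$. The bound on $\partial_s\varphi$ gives $s\le2/(1-q)$. We show that $t=0$ for large $n$.

Let $e=g\cdot w/n$. Maximality gives, for all real $x$,
$$\varphi(t,s+x)\le\varphi(t,s)+x\,\partial_s\varphi+x^2/2 .$$
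Thus $n\,\mathbb E\langle(e-\langle e\rangle)^2\rangle=\partial_s^2\varphi\le1$. Next, $\mathcal F$ is convex in $s$ and has variance $O(1/n)$ by the Efron–Stein inequality. Bounding $\langle e\rangle=\partial_s\mathcal F$ by difference quotients with $x=\pm n^{-1/4}$ gives $\mathbb E|\langle e\rangle-\mathbb E\langle e\rangle|=O(n^{-1/4})$. Therefore
$$\mathbb E\langle|e-s(1-\bar R)|\rangle=O(n^{-1/4}). \tag{5}$$

Put $A_1=\mathbb E\langle Q_{12}R_{12}\rangle$, $A_2=\mathbb E\langle Q_{12}R_{13}\rangle$ and $A_3=\mathbb E\langle Q_{12}R_{34}\rangle$. Integration by parts gives
$$\mathbb E\langle Q_{12}\,e(w^1)\rangle=s(\bar Q+A_1-2A_2),\qquad \mathbb E\langle Q_{12}\,e(w^3)\rangle=s(\bar Q+2A_2-3A_3).$$
By (5) and $s\ge\epsilon$, both $A_1-2A_2$ and $2A_2-3A_3$ equal $-\bar Q\bar R+o(1)$. Consequently
$$\frac{A_1-\bar Q\bar R}3+o(1)=A_1-2A_2+A_3=\frac1{n^2}\sum_{j,\mu}\mathbb E\big(\langle w_ju'_\mu\rangle-\langle w_j\rangle\langle u'_\mu\rangle\big)^2\ge0 .$$
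It follows that
$$\partial_t\varphi=-\tfrac12(A_1-\bar Q\bar R)-\tfrac12(\bar R-q)\bar Q\le o(1).$$
A maximum with $t>0$ would need $\partial_t\varphi\ge\epsilon$, so $t=0$. Comparing the maximum with the value at $(1,0)$ gives (4) up to $\epsilon+2\epsilon/(1-q)$. Let $\epsilon\to0$. ∎

*Proof of Theorem 1(a).* Fix $\theta$, and choose $q$ with $S(q)<\alpha G_\theta(q)$. Take $u_\sigma$ with values in $[-k,0]$, equal to $0$ above $\sigma\theta-1/k$ and to $-k$ below $\sigma\theta-2/k$. By Fatou's lemma the right side of (4) is negative for large $k$. By Lemma 1, $\mathcal F$ is then below a negative constant with probability $1-e^{-\Omega(n)}$. A weight vector that makes $D$ errors at a threshold within $1/k$ of $\theta$ gives $\mathcal F\ge-kD/n$. Hence $D=\Omega(n)$.

All thresholds above a large constant $\theta_1$ are treated at once. Take $q=0$ and $u_-=0$, and let $u_+$ vanish above $\theta_1$ and equal $-k$ below $\theta_1-1$. The right side of (4) is at most $\log2+\alpha f\log(\Phi(\theta_1-1)+e^{-k})$, which is negative for large $\theta_1$ and $k$. Thresholds below $-\theta_1$ are treated in the same way, using the silent rows. Finitely many of the earlier neighborhoods cover $[-\theta_1,\theta_1]$. A union bound over these cases and over the neurons ends the proof. ∎

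### III. Sparse coding limit

In this appendix $o(1)$ refers to $f\to0$. To obtain a margin later, we separate the two thresholds by $\tau\ge0$. Put
$$\kappa=\begin{cases}\theta+\tau&\text{on active rows,}\\-\theta&\text{on silent rows,}\end{cases}\qquad\delta=1-q,\qquad T=\frac{\sqrt qZ-\kappa}{\sqrt\delta},$$
$$G(q)=-\mathbb E\log\Phi(-T),\qquad\alpha_{\theta,\tau}=\inf_q\frac{S(q)}{G(q)} .$$
We write $\mathbb E_\pm$ and $\mathbb P_\pm$ for conditioning on the label. Define $\theta_0$ by $\Phi(\theta_0)=\frac\pi2f\theta_0$. Then
$$\tfrac12\theta_0^2=L-\log L-\tfrac12\log(2\pi^3)+o(1). \tag{6}$$

**Lemma 4.** *Let $\theta=\theta_0+x/\theta_0$ with $|x|\le4$, and let $0\le\tau\le\theta_0^{-2}$. Uniformly in $x$ and $\tau$,*
$$\frac1{\pi f\alpha_{\theta,\tau}}=\frac{\theta_0^2+1}2+x+\frac3\pi e^{-2x}+o(1). \tag{7}$$
*For small $f$ the infimum over $q$ is attained, and every minimizer has $c\le\theta\delta\le C$.*

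*Proof.* We maximize $\Lambda=(\delta G/f)/(\pi\delta S)$ over $\delta\in(0,1]$. Put $\Delta=\theta_0\delta$.

*The denominator.* Let $J(s)=\mathbb E\log(1+e^{-2s|Z|})$ and $s_0=\sqrt{2/\pi}/\delta$. Then
$$S=\frac1{\pi\delta}+\sup_s\Big\{J(s)-\frac\delta2(s-s_0)^2\Big\}.$$
As $s\to\infty$,
$$sJ(s)=2\int_0^\infty\phi(y/s)\log(1+e^{-2y})\,dy$$
increases to $\sqrt{2/\pi}\,\pi^2/24$. Since $0\le J\le\log2$, the maximizer is asymptotic to $s_0$ as $\delta\to0$. Hence
$$\pi\delta S\ge1+c\delta^2\ \text{ for all }\delta,\qquad \pi\delta S-1\sim\frac{\pi^3}{24}\delta^2\ \text{ as }\delta\to0. \tag{8}$$

*Active rows.* From $0\le-\log\Phi(t)-t_+^2/2\le C\log(2+t_+)$ we get
$$\Big|-\delta\,\mathbb E_+\log\Phi(-T)-\frac{\theta^2+1}2\Big|\le C\delta\log(\theta/\delta)+o(1).$$
The right side is always at most $C\Delta+o(1)$, and it is $o(1)$ for bounded $\Delta$.

*Silent rows.* We have $\mathbb E_-\Phi(T)=\Phi(\theta)=(1+o(1))\frac\pi2f\theta_0e^{-x}$. The overshoot of $\sqrt qZ$ above $\theta$ is dominated by an exponential variable of rate $\theta$. Therefore
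$$\mathbb E_-T_-^2\le\frac{2}{\delta\theta^2}\,\mathbb P_-(T<0)\le\frac{2\Phi(\theta)}{\delta\theta^2}.$$
Since $-\log\Phi(-T)\le C(\Phi(T)+T_-^2)$, the silent rows contribute at most $C\Delta+o(1)$ to $\delta G/f$.

For a sharper estimate, the Gaussian tail bound and a Gaussian integral give, for $0\le r<1$,
$$\mathbb P_-(T<0)\le e^{-\theta^2/2-\delta\theta^2/2},\qquad \mathbb E_-e^{-T^2/(1+r)}\le e^{-\theta^2/2-(1-r)\delta\theta^2/4}. \tag{9}$$
Moreover,
$$0\le-\log\Phi(-T)-\Phi(T)\le e^{-T^2}+C(1+T^2)\mathbf 1_{T<0}.$$
So for $\Delta$ in a compact subset of $(0,\infty)$, the silent rows contribute $\frac\pi2e^{-x}\Delta+o(1)$.

*Optimization.* On such compact sets we have shown that
$$\Lambda=\frac{\theta^2+1}2+\frac\pi2e^{-x}\Delta-\frac{\pi^3}{48}\Delta^2+o(1).$$
The terms in $\Delta$ have maximum $3e^{-2x}/\pi$, at $\Delta=12e^{-x}/\pi^2$. For all $\delta$, the cruder bounds give
$$\Lambda\le\tfrac12(\theta^2+1)+C\Delta-c\Delta^2+o(1).$$
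This excludes small and large $\Delta$. Since $\theta^2/2=\theta_0^2/2+x+o(1)$, the lemma follows. ∎

*Proof of Theorem 2.* The right side of (7) is smallest at $x=\frac12\log(6/\pi)$, where it equals
$$\tfrac12\theta_0^2+1+\tfrac12\log(6/\pi)+o(1). \tag{10}$$
By (6), this is the right side of (2).

It remains to exclude $|x|>4$. Take $\tau=0$ and $\delta=1/\theta_0$. For small $f$ and every $\theta$,
$$\delta G/f\ge\tfrac12\theta_+^2+\Phi(\theta)/\Phi(\theta_0).$$
For $x>4$ this is at least $\theta_0^2/2+4$. For $x<-4$, put $v=(\theta_0^2-\theta_+^2)/2\ge2$. Since $\Phi(t)e^{t^2/2}$ decreases on $[0,\infty)$, the bound is at least $\theta_0^2/2-v+e^v\ge\theta_0^2/2+4$. By (8), $\pi\delta S\le1+2\theta_0^{-2}$. In both cases $\Lambda\ge\theta_0^2/2+3-o(1)$, which exceeds (10). ∎

### IV. Approximate storage at zero entropy

We use a second moment conditioned on a message passing iteration, as in Ding and Sun [10] and Bolthausen [21]. The main work is to control all pairs of weight vectors analytically when $f$ is small.

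**Lemma 5.** *Let $f$ be small, let $\theta,\tau$ be as in Lemma 4, and let $p/n\to\alpha=\alpha_{\theta,\tau}$. For every $\epsilon>0$, in the Gaussian model,*
$$\mathbb P\Big(\min_{w\in\{\pm1\}^n}\|(\kappa-Xw)_+\|^2\le\epsilon n\Big)\ge e^{-o(n)}.$$

*Proof.* Let $q=1-\delta$ be a minimizer in Lemma 4. With absolute implied constants,
$$\delta\asymp\theta^{-1},\qquad\alpha f\asymp\theta^{-2},\qquad\alpha\Phi(\theta)\asymp\delta,\qquad\alpha e^{-\theta^2/2}\asymp1. \tag{11}$$

**Step 1: the mean-field equations.** Put
$$\lambda(T)=\frac{\phi(T)}{\Phi(-T)},\qquad F(h)=\frac1{\sqrt\delta}\,\lambda\Big(\frac{h-\kappa}{\sqrt\delta}\Big).$$
Recall that $|\lambda'|\le1$. The supremum defining $S$ has a unique maximizer $s=\sqrt\psi$, so $S'(q)=\psi/2$. Integration by parts gives $G'(q)=\frac12\mathbb EF(\sqrt qZ)^2$. At the minimizer, $S=\alpha G$ and $S'=\alpha G'$. With $H=\sqrt\psi Z$ we obtain
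$$q=\mathbb E\tanh^2H,\qquad\psi=\alpha\,\mathbb EF(\sqrt qZ)^2,$$
$$\mathcal H:=\mathbb E\big[\log2\cosh H-H\tanh H\big]=\alpha\,\mathbb E\big[-\log\Phi(-T)-\tfrac12\lambda(T)^2\big]. \tag{12}$$
Both sides of (12) equal $S-\delta\psi/2$.

**Step 2: the iteration.** Start from $m^0=\sqrt q\,\mathbf 1$ and $\omega^{-1}=0$, and set
$$h^t=Xm^t-\beta_t\omega^{t-1},\qquad\omega^t=F(h^t),$$
$$H^{t+1}=X^{\mathsf T}\omega^t-d_tm^t,\qquad m^{t+1}=\tanh H^{t+1},$$
where $\beta_t=1-\|m^t\|^2/n$ and $d_t=n^{-1}\sum_\mu F'(h^t_\mu)$.

We use the state evolution theorem [22, Lemma 1]. For fixed $t$, the empirical laws of $(\sigma_\mu,h^0_\mu,\dots,h^t_\mu)$ and of $(H^1_j,\dots,H^t_j)$ converge in probability, together with their second moments. In the limit the $h^s$ are centered Gaussians, independent of the label, with covariances $\lim m^s\cdot m^{s'}/n$. The $H^{s+1}$ are centered Gaussians with covariances $\lim\omega^s\cdot\omega^{s'}/n$. By Step 1, the variances stay equal to $q$ and $\psi$.

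The overlaps $q_t=\lim m^t\cdot m^{t+1}/n$ satisfy $q_0=0$ and $q_{t+1}=\mathcal M(q_t)$, where $\mathcal M$ is the composition of the two covariance maps. By Hermite expansion, $\mathcal M$ is increasing and convex on $[0,q]$, and it fixes $q$. For $T\ge0$ we have $\lambda'(T)^2\le Ce^{-3T^2/4}$. So (9) and (11) give
$$\mathcal M'(q)=\alpha\,\mathbb EF'^2\cdot\mathbb E\cosh^{-4}H\le\frac\alpha\delta\,\mathbb E\lambda'(T)^2\le\frac C\theta<1 .$$
Hence $q_t\to q$, and $\lim_n\|\omega^t-\omega^{t-1}\|^2/n\to0$ as $t\to\infty$.

Fix a large $t$ and drop the superscript. Put $T_\mu=(h_\mu-\kappa_\mu)/\sqrt\delta$ and $\lambda_\mu=\lambda(T_\mu)$. With high probability,
$$\|Xm-h-\sqrt\delta\,\lambda\|^2\le\epsilon n/4. \tag{13}$$

Condition on the labels, on $Xm^s$ for $s\le t$, and on $X^{\mathsf T}\omega^s$ for $s<t$. We work on an event of high probability on which (13) holds and the finitely many empirical averages used below are within $o(1)$ of their limits.

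Let $\Pi$ project onto the span of these $m^s$, these $X^{\mathsf T}\omega^s$, and $\operatorname{sign}m$. Let $\Pi'$ project onto the span of these $\omega^s$. Each observation is linear in $X$ given the previous ones. We may therefore write
$$X(1-\Pi)=(1-\Pi')\tilde X(1-\Pi),$$
where $\tilde X$ is a copy of $X$ independent of the conditioning.

**Step 3: a weighted count.** Let $\mathsf P$ be the product measure on $\{\pm1\}^n$ with mean $m$. Write $v=w-m$ and $\mathcal T=\{w:\|\Pi v\|\le n^{1/4}\}$. Since $\Pi$ has bounded rank, $\mathsf P(\mathcal T)\to1$. The range of $\Pi$ contains $m$ and $H$. So, uniformly on $\mathcal T$,
$$\|v\|^2=\delta n+o(n),\qquad\mathsf P(w)=e^{-n\mathcal H+o(n)}. \tag{14}$$

Let $\hat v$ be $(1-\Pi)v$ rescaled to length $\sqrt{\delta n}$. Then $z(w)=\tilde X\hat v/\sqrt\delta$ is a standard Gaussian vector. If $w,w'\in\mathcal T$ differ in $yn$ coordinates, then $z(w)$ and $z(w')$ have correlation
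$$r=\frac{v\cdot v'}{\delta n}+o(1)=1-\frac{2y}\delta+o(1). \tag{15}$$

Each $w\in\mathcal T$ differs from $\operatorname{sign}m$ in $\frac12\sum_j(1-|m_j|)+o(n)$ places. As $f\to0$ we have $\psi\to\infty$, and so
$$\frac{\mathbb E(1-|\tanh H|)}\delta\to\frac{\int_0^\infty(1-\tanh)}{\int_0^\infty\cosh^{-2}}=\log2<\frac34 .$$
Hence $r\ge-\frac12$ for all pairs in $\mathcal T$.

Let $\nu_\mu$ be the law of $Z-\lambda_\mu$ given $Z\ge-T_\mu$. It is centered. Its exponential tilts are truncated unit Gaussians, which have variance at most 1, so $\nu_\mu$ is 1-subgaussian. Its density with respect to the standard Gaussian law is
$$\rho_\mu(z)=\mathbf 1\{z\ge-T_\mu-\lambda_\mu\}\,\frac{e^{-\lambda_\mu z-\lambda_\mu^2/2}}{\Phi(-T_\mu)} .$$
Put $\rho=\prod_\mu\rho_\mu$ and $\mathcal A=\{z:\|\Pi'z\|\le n^{1/4},\ |\lambda\cdot z|\le n^{3/4}\}$. By (12),
$$\rho(z)\mathbf 1_{\mathcal A}(z)\le e^{n\mathcal H+o(n)}\,\mathbf 1\{z\ge-T-\lambda\}. \tag{16}$$
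Define
$$Y=\sum_{w\in\mathcal T}\mathsf P(w)\,\rho(z(w))\,\mathbf 1_{\mathcal A}(z(w)).$$
Chebyshev's inequality under $\bigotimes\nu_\mu$ gives $\mathbb EY\to1$. We show that $\mathbb EY^2\le e^{o(n)}$, dividing the pairs at $r_0=1-\theta^{-1/2}$.

**Step 4: pairs with $|r|\le r_0$.** Let $\chi_\mu(r)=\mathbb E\rho_\mu(z)\rho_\mu(z')$ for standard Gaussians with correlation $r$. Since $\nu_\mu$ is centered, $\chi_\mu(r)=1+\sum_{k\ge2}a_kr^k$ with $a_k\ge0$. Hence
$$\chi_\mu(r)-1\le4r^2\big(\chi_\mu(r_0)-1\big).$$

The density of a pair with correlation $r_0$, relative to an independent pair, is at most $(1-r_0^2)^{-1/2}e^{(z^2+z'^2)/4}$. Subgaussianity gives $\int e^{z^2/4}d\nu_\mu\le\sqrt2$. Therefore $\chi_\mu(r_0)\le2\theta^{1/4}$ for every row.

When $T_\mu\ge0$ we use Gaussian hypercontractivity [23] instead:
$$\chi_\mu(r_0)-1\le\|\rho_\mu-1\|_{L^{1+r_0}}^2\le\Big(\Phi(T_\mu)^{1/(1+r_0)}+Ce^{-T_\mu^2/2}\Big)^2\le Ce^{-T_\mu^2/(1+r_0)} .$$
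The two terms in the bracket come from the indicator and from the remaining factor in $\rho_\mu$. By (9) and (11),
$$\limsup_n\frac1n\sum_\mu(\chi_\mu(r_0)-1)\le2\theta^{1/4}\alpha\big(f+\mathbb P_-(T<0)\big)+C\alpha\,\mathbb E_-e^{-T^2/(1+r_0)}\le C\theta^{-7/4}.$$
For small $f$ this gives $\prod_\mu\chi_\mu(r)\le e^{n\delta r^2/10}$.

Under $\mathsf P\otimes\mathsf P$, the terms of $v\cdot v'$ are independent, centered and bounded by 4. Their total variance is at most $\delta n+o(n)$. Bernstein's inequality gives
$$\mathbb P(|v\cdot v'|\ge x\delta n)\le2e^{-n\delta x^2/5}\qquad(0\le x\le1).$$
By (15), these pairs contribute at most $e^{o(n)}$ to $\mathbb EY^2$.

**Step 5: pairs with $r>r_0$.** Draw $z$ from $\nu_\mu$ and put $z'=rz+\xi Z'$, where $\xi=\sqrt{1-r^2}$ and $Z'$ is an independent standard Gaussian. Let $e_\mu(r)=\mathbb P(z'<-T_\mu-\lambda_\mu)$. Apply (14) and (16) to $w'$. The factors $e^{\pm n\mathcal H}$ cancel, so the present pairs contribute at most
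$$e^{o(n)}\max_{w\in\mathcal T}\ \sum_{w'\in\mathcal T:\ r>r_0}\exp\Big(-\sum_\mu e_\mu(r)\Big). \tag{17}$$

We claim that $e_\mu(r)\ge c\,\xi\,\Phi(T_\mu)$ whenever $T_\mu\ge1$. Drop the index, and put $T'=T+(1-r)\lambda\le T+\xi$. For unconditioned standard Gaussians $\zeta,\zeta'$ with correlation $r$,
$$e(r)\ge\mathbb P(\zeta\ge-T,\ \zeta'<-T').$$
The event $\zeta'\in[-T'-\xi,-T')$ has probability at least $\Phi(T')(1-e^{-\xi})$. On this event $\zeta=r\zeta'+\xi Z''\ge-T$ as soon as the independent Gaussian $Z''$ exceeds 2. Finally, $\Phi(T')\ge e^{-\lambda\,(T+2)}\Phi(T)\ge c\,\Phi(T)$. This proves the claim.

By (9), $\mathbb E_-[\Phi(T)\mathbf 1_{T\ge1}]\ge\Phi(\theta)/2$. With (11) and (15) we get
$$\frac1n\sum_\mu e_\mu(r)\ge c\,\delta\sqrt{1-r}\ge c\sqrt{\delta y}-o(1).$$
There are at most $e^{ny\log(e/y)}$ vectors at distance $yn$ from $w$, and $r>r_0$ forces $y\le\delta\theta^{-1/2}$. In this range
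$$y\log(e/y)\le C\theta^{-1/4}(\log\theta)\sqrt{\delta y}.$$
For small $f$ this is less than the loss $c\sqrt{\delta y}$. So (17) is at most $e^{o(n)}$.

**Step 6: conclusion.** We have $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge e^{-o(n)}$. If $Y>0$, some $w\in\mathcal T$ has $z=z(w)\in\mathcal A$ and $h+\sqrt\delta(\lambda+z)\ge\kappa$. For this $w$,
$$Xw=Xm+\sqrt\delta\,(1-\Pi')z+X(v-\hat v),\qquad\|v-\hat v\|=o(\sqrt n).$$
Now remove the conditioning. Outside an event of probability $e^{-\Omega(n)}$ we have $\|X\|=O(1)$, and the lemma follows from (13). ∎

### V. Removal of the remaining errors

We correct small deficits by a linear program followed by rounding. Rounding of this kind is used in [15], and a closely related correction step appears in Zhang and Sun [24, Section 3].

We need Spencer's theorem [25] in the form obtained by iterating the partial coloring algorithm of Lovett and Meka [26]. Let $A$ be a $p\times k$ matrix with entries in $[-1,1]$ and $k\le p$. Then any $s\in[-1,1]^k$ can be rounded, in randomized polynomial time, to $s'\in\{\pm1\}^k$ with
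$$\|A(s-s')\|_\infty\le C\sqrt{k\log(2p/k)}. \tag{18}$$

**Lemma 6.** *Let $B$ be a $p\times k$ matrix such that the entries of $\sqrt nB$ are independent, with a fixed bounded, symmetric, nondegenerate law. Fix $\gamma>0$ and an upper bound on $p/n$. If $k/n\to\epsilon$ and $\epsilon>0$ is small enough, there is $\epsilon'>0$ such that the following holds with probability $1-e^{-\Omega(n)}$. For every $d$ with $\|d\|^2\le\epsilon'n$ one can find, in randomized polynomial time, $s\in\{\pm1\}^k$ with $Bs\ge d-\gamma$.*

*Proof.* For small $\epsilon$, rounding by (18) costs at most $\gamma/2$. It therefore suffices to show that the linear program $s\in[-1,1]^k$, $Bs\ge d-\gamma/2$ is feasible. By separation, this holds if every unit vector $z$ satisfies
$$\|B^{\mathsf T}z\|_1+\tfrac\gamma2\|z\|_1\ge\sqrt{\epsilon'n}.$$
Only unit vectors with $\|z\|_1\le2\sqrt{\epsilon'n}/\gamma$ need to be checked. Suprema and infima below are over these vectors.

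Let $b_j$ be the columns of $\sqrt nB$, and put
$$\Xi(z)=\sum_j\min(|b_j\cdot z|,1)\le\sqrt n\,\|B^{\mathsf T}z\|_1 .$$
The Paley–Zygmund inequality gives $\mathbb E\,\Xi(z)\ge ak$, where $a>0$ depends only on the law of the entries. Let $g=k^{-1/2}\sum_jb_j$. Symmetrization and contraction give, for any $R>0$,
$$\mathbb E\sup|\Xi-\mathbb E\Xi|\le4\sqrt k\,\mathbb E\sup|g\cdot z|\le4\sqrt k\,\Big(\frac{2R\sqrt{\epsilon'n}}\gamma+\mathbb E\|(|g|-R)_+\|\Big).$$
The coordinates of $g$ have bounded fourth moments, so the last expectation is $O(\sqrt n/R)$. With $R=\epsilon'^{-1/4}$ and $\epsilon'$ small, the right side is at most $ak/4$. McDiarmid's inequality then gives $\inf\Xi\ge ak/2$ with probability $1-e^{-\Omega(n)}$. This suffices once $\sqrt{\epsilon'}<a\epsilon/2$. ∎

*Proof of Theorem 1(b).* By the proof of Theorem 2, there is a $\theta$ in the range of Lemma 4 with $\alpha<\alpha_{\theta,0}$. The minimizers in Lemma 4 stay in a compact set, so $\alpha_{\theta,\tau}$ is continuous in $\tau$. Fix $\tau\in(0,\theta_0^{-2}]$ with $\alpha<\alpha_{\theta,\tau}$.

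Divide the inputs of a neuron into a main block of even size $n$, then $k$ pairs, and at most one extra input. Take $k/n\to\epsilon$, with $\epsilon$ so small that $\alpha(1+2\epsilon)<\alpha_{\theta,\tau}$ and that Lemma 6 applies below with $\gamma=\tau/4$.

Lemma 5 remains true when $w$ is restricted to $\sum_jw_j=0$. Indeed, multiplying the Gaussian columns by independent random signs preserves their law. It turns a given solution into a balanced one with probability at least $c/\sqrt n$. By Lemma 2, after discarding surplus rows, the main block has a balanced $w$ with
$$Xw\ge\kappa-d,\qquad\|d\|^2\le\epsilon'n,$$
except with probability $e^{-\Omega(n)}$.

Give the $j$th pair the weights $(s_j,-s_j)$. The difference of the two columns has independent symmetric entries, so Lemma 6 removes the deficit $d$ at the cost $\tau/4$. The weights chosen so far sum to zero, so centering the inputs by $f$ does not change the field. Also $\kappa_\mu=\sigma_\mu(\theta+\tau/2)+\tau/2$. With the threshold $\vartheta=(\theta+\tau/2)\sqrt{f(1-f)n}$ we obtain
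$$\mathsf s_i^\mu\ge\tfrac\tau4\sqrt{f(1-f)n}-1\qquad\text{for all }\mu .$$
The threshold does not depend on $i$. A union bound over the neurons completes the proof. ∎

### VI. The learning algorithm

We prove Theorem 3. The first stage uses a convex relaxation, as in [15]. The second adapts the multistage majority rule of Kim and Roche [27].

Here $\theta$ is defined by $\phi(\theta)=f\theta$, so that $\theta^2/2=L-\frac12\log L+O(1)$ as $f\to0$. Let $A\ge2$ be a large absolute constant, and put
$$\theta'=\theta+\frac A\theta,\qquad\theta''=\theta+\frac{2A}\theta,\qquad t_l=\frac{1+2^{-l}}\theta,\qquad\varsigma_l=\frac{4^{-l}}\theta .$$

Take $\epsilon<\theta^{-2}/4$ and $\epsilon'$ from Lemma 6, with $\gamma=1/(2\theta)$. Choose $I$ with $\varsigma_I^4\le\epsilon'/4$. Divide the inputs of a neuron into a main block of size $n$, blocks of size $\lfloor\varsigma_l^2n\rfloor$ for $0\le l<I$, and $\lfloor\epsilon n\rfloor$ pairs. The $O(1)$ inputs left over are negligible. Then $N/n\le1+2\theta^{-2}$. If $C_0$ is large in terms of $A$, the number $\beta=\lim fp/n$ satisfies
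$$\beta\,(\theta''^2+1)<2/\pi. \tag{19}$$
Each claim below fails with probability $O(n^{-2})$, which allows a union bound over the neurons.

**Stage 1: the main block.** Let $X_+$ consist of the $M$ active rows. Minimize $\|d\|^2$, where $d=(\theta''-X_+m)_+$, over $m\in[-1,1]^n$. This is a convex program.

In the Gaussian model, Gordon's min–max inequality [28] compares $z\cdot X_+w$ with $g\cdot w/\sqrt n+g'\cdot z$, where $g,g'$ are standard Gaussian vectors and $w\in\{\pm1\}^n$. Given the labels, it yields
$$\mathbb E\min_{z\ge0,\ \|z\|=1}\big(\|X_+^{\mathsf T}z\|_1-\theta''\|z\|_1\big)\ge\sqrt{2n/\pi}-\sqrt{M(\theta''^2+1)} .$$
By (19), Gaussian concentration and separation, $d=0$ is attainable with high probability. Apply Lemma 2 to a fine grid in the cube, with $\kappa=-\infty$ on silent rows. It follows that $\|d\|^2\le\epsilon'n/4$ in the Bernoulli model.

Move $m$ along the kernel of $X_+$ until at most $M$ coordinates lie in $(-1,1)$. Round these independently to signs $w_j$ with means $m_j$, and put $e=X_+(w-m)$. Both $M/n$ and the squared column norms of $X_+$ concentrate at $\beta$. By (19), the mean of $\|e\|^2$ is thus at most $0.41\,\theta^{-4}n$. By the inequalities of Markov and Hoeffding, one of $n$ independent roundings has
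$$\|e\|^2\le0.45\,\theta^{-4}n,\qquad\|e\|_\infty\le\log n .$$

Extend $d$ by zero to the silent rows, and put $y_\mu=(Xw)_\mu-\sigma_\mu\theta'+d_\mu$. Each later input $j$ adds $b_{\mu j}w_j/\sqrt n$ to $y_\mu$. Let $U(y)=1/(1+e^{2\theta y})$. We show by induction that, before block $l$ is used, $\min_\mu y_\mu\ge-\log n$ and
$$D_l:=\frac1n\sum_\mu(t_l-y_\mu)_+^2\le\frac{\varsigma_l^4}2,\qquad P_l:=\frac1n\sum_\mu U(y_\mu)\le\frac{16^la}{\theta^2}. \tag{20}$$
Here $a>0$ is an absolute constant with $e^6a\sup_l256^{l+1}e^{-2^l}<\frac12$.

Take $l=0$. Active rows have $y_\mu\ge A/\theta+e_\mu$. They contribute at most $0.45\,\theta^{-4}$ to $D_0$. Separating the rows with $e_\mu<-A/(2\theta)$ shows that they contribute at most $(e^{-A}+2A^{-2})\theta^{-2}$ to $P_0$.

The silent rows were not used in choosing $w$. Their $y_\mu$ are therefore independent and subgaussian, with limit law $\theta'+Z$. The density of this law at $y$ is at most $e^{-A}f\theta e^{\theta'y}$, and $\theta\le\theta'\le\frac32\theta$ for small $f$. By integration and Bernstein's inequality, the silent rows contribute at most $Ce^{-A}\theta^{-4}$ to $D_0$ and at most $Ce^{-A}\theta^{-2}$ to $P_0$. So the induction starts when $A$ is large.

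**Stage 2: clipped Hebbian corrections.** For block $l$ put $\lambda_\mu=(t_l-y_\mu)_+$ and
$$w_j=\operatorname{sign}\Big(\sum_\mu\lambda_\mu b_{\mu j}+g_j\Big).$$
The $g_j$ are independent centered Gaussians of variance $\frac2\pi\varsigma_l^4n-\|\lambda\|^2$, which is of order $n$ by (20). This is rule (3).

Condition on the earlier blocks. The function $\Psi(x)=\mathbb E\operatorname{sign}(x+g_j)$ has $k$th derivative $O(n^{-k/2})$, and $\|\lambda\|_\infty=O(\log n)$. Taylor expansion, followed by Lindeberg replacement, gives
$$\mathbb E\,w_jb_{\mu j}=\lambda_\mu\,\mathbb E\Psi'\Big(\sum_\nu\lambda_\nu b_{\nu j}\Big)+O\Big(\frac{\log^2n}n\Big)=\frac{\lambda_\mu}{\varsigma_l^2\sqrt n}+O\Big(\frac{\log^2n}n\Big).$$

Let $y'_\mu$ be the new value and $\bar y_\mu=\max(y_\mu,t_l)$. The columns are independent, so $y'_\mu-\bar y_\mu$ is subgaussian and converges in law to $\varsigma_lZ$, both uniformly in $\mu$. In particular $\min_\mu y_\mu'\ge-\log n$.

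Let $\Xi=n^{-1}\sum_\mu\varphi(y'_\mu)$, where $\varphi$ is $U$ or $(t_{l+1}-\cdot)_+^2$. Both functions have Lipschitz derivatives. If $y^{(j)}$ denotes $y'$ with column $j$ omitted, then restoring that column changes $\Xi$ by
$$w_j\,n^{-3/2}\sum_\mu\varphi'(y_\mu^{(j)})\,b_{\mu j}+O(1/n).$$
Since $y^{(j)}$ is independent of column $j$, this has $L^4$ norm $O(1/n)$. Burkholder's inequality gives $\mathbb E(\Xi-\mathbb E\Xi)^4=O(n^{-2})$. Thus $\Xi$ lies within any fixed tolerance of $n^{-1}\sum_\mu\mathbb E\varphi(\bar y_\mu+\varsigma_lZ)$.

We have $e^{-2\theta\bar y}\le2U(y)$. We also have $x_+^2\le b^{-2}e^{bx}$, which we use with $b=2/\varsigma_l\ge2\theta$. These give
$$\mathbb EU(\bar y+\varsigma_lZ)\le2e^2U(y),\qquad \mathbb E(t_{l+1}-\bar y-\varsigma_lZ)_+^2\le e^6\varsigma_l^2e^{-2^l}U(y).$$
Since $2e^2<16$, the choice of $a$ gives (20) for $l+1$.

**Stage 3: the last errors.** After $I$ blocks, the true normalized margin of row $\mu$ is
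$$y_\mu-d_\mu\ge\frac1\theta-\big[(t_I-y_\mu)_++d_\mu\big].$$
The vector in brackets has squared norm at most $\epsilon'n$. Lemma 6, applied to the pairs as in Appendix V, leaves a normalized margin of at least $1/(2\theta)-o(1)$ in every row. The corresponding threshold is
$$\vartheta_i=f\sum_jW_{ij}+\theta'\sqrt{f(1-f)n}.$$
Every stage runs in polynomial time, which proves Theorem 3. ∎
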